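# Ranking Noise Contrastive Estimation with a Learned Sampler: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking noise contrastive estimation (R-NCE) fits an energy-based model without evaluating its partition function. The main theoretical result of Singh, Tu and Sindhwani is that R-NCE remains consistent and asymptotically normal when the negative sampler is learned from the same data. We give a short proof built on one inequality for the gap in the population objective. Its equality case identifies the maximizers, its strictness gives consistency, and Fatou's lemma turns it into a bound on the variance of the score. No derivative of the ranking loss is computed, and several hypotheses are dropped. The argument also corrects the limiting variance. For the estimator they define, the variance is a sandwich matrix, and the inverse Hessian that they state is only an upper bound. We show that the inverse Hessian is exact when the negatives are sampled instead of integrated out.

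## 1 Introduction

An energy-based model specifies a conditional density up to a normalizing constant that is usually intractable. R-NCE avoids this constant by training the model to pick out a data point from among $K$ negative samples. Good negatives matter in practice, so one would like to learn the sampler as well. This raises a statistical question: what happens to the estimator when the sampler depends on the training data?

Singh, Tu and Sindhwani [1] answer with a result in three parts (their Theorems 4.4, 4.8 and 4.10; all references are to the September 2023 version). The true model maximizes the population objective for every sampler. The estimator is strongly consistent for every data-dependent sequence of samplers. It is asymptotically normal if that sequence converges at rate $n^{-1/2}$. We treat all three parts, with the following contributions.

- **One inequality suffices.** A short symmetry calculation gives Lemma 1. It replaces the optimization over the simplex, the analysis of sections of null sets, and the gradient and Hessian calculations of [1]. The only probabilistic limit theorems we use are the ordinary strong law and central limit theorem.
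- **Fewer hypotheses are needed.** Consistency requires no interiority and only a one-sided envelope, which is automatic for bounded sampler densities on a space of finite measure. Normality requires no Lipschitz condition on the Hessian.
- **Two points in the printed statements need correction.** The variance formula in [1, Theorem 4.10] is false for the estimator defined there (Example 1). We prove the correct formula, and we recover the printed one for sampled negatives. Also, the integrability hypothesis of [1] leaves the sampler unquantified. It must be read uniformly in the sampler, as the proof in [1] uses it, since consistency otherwise fails (Appendix B).

## 2 Related work

**Ranking Objectives as Conditional Likelihoods.** Noise contrastive estimation is due to Gutmann and Hyvärinen [2] and its ranking form to Jozefowicz et al. [3]. McFadden's sampling of alternatives [4] is an econometric precursor. Ma and Collins [5] analyze R-NCE on finite spaces, with a fixed sampler and sampled negatives. They write the objective as a cross-entropy between two posteriors for the position of the data point. The proof in [1] extends theirs, and Ryu et al. [6] develop the same view through proper scoring rules.

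The shortest variance argument we know appears in Shi et al. [7, proof of Theorem E.1]: the loss is a correctly specified conditional likelihood, so the score covariance equals the Hessian. That argument does not apply to the estimator of [1]. Its loss is averaged over the negatives, and averaging breaks this identity.

**Sources of Our Argument.** Poole et al. [8] use symmetry to evaluate the mean of a self-normalized weight when deriving the InfoNCE bound. Lemma 1 uses the same device, and its first half is a form of Gibbs' inequality. Its second half amounts to the central condition of van Erven et al. [9] for the averaged loss. The covering argument for consistency is Wald's [10]. Bounding a second moment of the score by Fatou's lemma is familiar from likelihood theory [11, Chapters 5 and 7]. The vanishing mixed Hessian, which removes the effect of the learned sampler, is observed in [1] and is the usual orthogonality condition of two-step estimation [12].

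Our contribution is to put the likelihood property in a form that survives averaging, and to show that this form alone carries all three theorems.

## 3 Ranking Noise Contrastive Estimation

### 3.1 Notation

The observations $z_i=(x_i,y_i)$ are i.i.d. copies of $z=(x,y)$. The context $x$ has law $\mathsf P_X$, and the event $y$ has conditional density $p(y\mid x)$ on a $\sigma$-finite measure space $(\mathsf Y,\mu)$. "Almost everywhere" refers to products of $\mathsf P_X$ with copies of $\mu$. We write $\mathbb E$ for expectation over $z$ and $\hat{\mathbb E}$ for the average over $z_1,\dots,z_n$.

Let $\Theta$ and $\Xi$ be compact subsets of Euclidean spaces, and write $\gamma=(\theta,\xi)$. The model is
$$p_\theta(y\mid x)=e^{\mathcal E_\theta(x,y)}/Z_\theta(x),$$
with real-valued energy $\mathcal E_\theta$ and finite normalizer $Z_\theta$. The sampler is a conditional density $p_\xi(y\mid x)$ with values in $(0,\infty)$, as the definition of the loss requires.

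Fix $K\ge1$. Under $\mathbb E_\xi$, the pair $z=(x,y_0)$ follows the data law and, given $z$, the negatives $y_1,\dots,y_K$ are i.i.d. from $p_\xi(\cdot\mid x)$. Define
$$
w_{\theta,\xi}(y)=\frac{p_\theta(y\mid x)}{p_\xi(y\mid x)},\qquad
q_{\theta,\xi}=\frac{w_{\theta,\xi}(y_0)}{\sum_{j=0}^K w_{\theta,\xi}(y_j)},\qquad
\ell_{\theta,\xi}=\log q_{\theta,\xi}.
$$
The normalizer $Z_\theta$ cancels in $q_{\theta,\xi}$. Integrating out the negatives gives
$$
\bar\ell_{\theta,\xi}(z)=\mathbb E_\xi[\ell_{\theta,\xi}\mid z],\qquad
L(\theta,\xi)=\mathbb E\,\bar\ell_{\theta,\xi},\qquad
L_n(\theta,\xi)=\hat{\mathbb E}\,\bar\ell_{\theta,\xi}.
$$
Here conditioning on $z$ always means integrating against $\prod_{j=1}^K p_\xi(y_j\mid x)$. All three quantities lie in $[-\infty,0]$.

Let $\hat\xi_n\in\Xi$ be arbitrary random variables, which may depend on the data. The estimator of [1] is any measurable choice of
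$$
\hat\theta_n\in\operatorname*{argmax}_{\theta\in\Theta}L_n(\theta,\hat\xi_n).
$$

**Intuition.** If $\theta_\star$ is a true parameter, then $q_{\theta,\xi}/q_{\theta_\star,\xi}$ has mean one, like a likelihood ratio. Averaging its logarithm over the negatives turns this equality into an inequality. The inequality points in the direction that the asymptotic theory needs.

## 4 Analysis

Throughout, the model is *realizable*, meaning that
$$\Theta_\star=\{\theta\in\Theta: p_\theta=p\ \text{a.e.}\}$$
is nonempty. Fix $\theta_\star\in\Theta_\star$ and set
$$
\Delta_{\theta,\xi}=\ell_{\theta,\xi}-\ell_{\theta_\star,\xi},\qquad
m_{\theta,\xi}=\bar\ell_{\theta,\xi}-\bar\ell_{\theta_\star,\xi}.
$$
Let $\phi(u)=e^u-1-u$, with $\phi(-\infty)=\infty$. This function is convex and nonnegative, it vanishes only at $0$, and $\phi(u)\sim u^2/2$ as $u\to0$. The proofs for this section are in Appendix A.

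### 4.1 Optimality

**Lemma 1 (Gap Inequality).** *For every $(\theta,\xi)$, both $\bar\ell_{\theta_\star,\xi}$ and $L(\theta_\star,\xi)$ are finite, and*
$$
L(\theta_\star,\xi)-L(\theta,\xi)\;=\;\mathbb E_\xi\,\phi(\Delta_{\theta,\xi})\;\ge\;\mathbb E\,\phi(m_{\theta,\xi}).\tag{4.1}
$$

**Theorem 1 (Optimality).** *For every $\xi\in\Xi$, the set of maximizers of $L(\cdot,\xi)$ over $\Theta$ is $\Theta_\star$.*

### 4.2 Asymptotic Convergence

**Assumption 1 (Continuity).** The functions $\mathcal E_\theta(x,y)$ and $p_\xi(y\mid x)$ are measurable in $(x,y)$. For a.e. $(x,y)$ they are continuous in $\theta$ and $\xi$, respectively.

**Assumption 2 (Upper Envelope).** There is an integrable function $F$ with $\sup_{\gamma\in\Theta\times\Xi}m_\gamma(z)\le F(z)$ for a.e. $z$.

**Theorem 2 (General Consistency).** *Under Assumptions 1 and 2, $\operatorname{dist}(\hat\theta_n,\Theta_\star)\to0$ almost surely, for every sequence $\hat\xi_n$.*

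**Remark 1.** The integrability hypothesis in [1, Assumption 4.2] reads $\mathbb E_\xi G<\infty$, where $G=\sup_\gamma|\ell_\gamma-\ell_{\gamma_0}|$ for some $\gamma_0$, and the outer $\xi$ is not quantified. The proof there feeds it into a uniform law of large numbers, which requires
$$\mathbb E\sup_\gamma|\bar\ell_\gamma-\bar\ell_{\gamma_0}|<\infty.$$
This condition implies Assumption 2 by the triangle inequality. So does the uniform reading $\mathbb E\sup_\xi\mathbb E_\xi[G\mid z]<\infty$. If $\mathbb E_\xi G<\infty$ is required only for each $\xi$ separately, consistency can fail (Appendix B).

**Remark 2.** Suppose that $\mu$ is finite and $p_\xi\le c$ for all $\xi$. Then (A.1) below shows that Assumption 2 holds with $F=1+Kc/p$, whatever the energy class.

For normality we add a local smoothness condition at a point $\gamma_\star=(\theta_\star,\xi_\star)$.

**Assumption 3 (Local Smoothness).** There is an open Euclidean ball $U\subset\Theta\times\Xi$, centered at $\gamma_\star$, on which $\gamma\mapsto\bar\ell_\gamma(z)$ is $\mathcal C^2$ for a.e. $z$. Moreover, $B(z)=\sup_{\gamma\in U}\|\nabla^2_\gamma\bar\ell_\gamma(z)\|$ is integrable.

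This is part of what is required by [1, Assumption 4.9 and hypotheses 2–3 of Theorem 4.10].

**Theorem 3 (Asymptotic Normality).** *Let Assumptions 1–3 hold, and suppose that:*

1. $\sqrt n(\hat\xi_n-\xi_\star)=O_p(1)$;
2. $\Theta_\star=\{\theta_\star\}$;
3. $H:=-\nabla^2_\theta L(\gamma_\star)\succ0$.

*Let $s=\nabla_\theta\bar\ell_{\gamma_\star}$. Then $J:=\mathbb E[ss^{\mathsf T}]$ is finite, $J\preceq H$, and*
$$
\sqrt n(\hat\theta_n-\theta_\star)\rightsquigarrow\mathcal N(0,V),\qquad V=H^{-1}JH^{-1}\preceq H^{-1}.
$$

### 4.3 Comparison to the Inverse Hessian

Theorem 4.10 of [1] asserts that $V=H^{-1}$. Its proof reaches the sandwich formula and then substitutes $J=H$. The calculation offered for this identity evaluates the variance of $\nabla_\theta\ell$, whereas the estimator involves $\nabla_\theta\bar\ell$. The two differ even in very simple models.

**Example 1.** Take $K=1$, a single context, $\mathsf Y=[-1,1]$ with Lebesgue measure, and $\Theta=\Xi=[-1,1]$. Let $b(y)=\mathbf 1\{y>0\}$ and $\mathcal E_\theta=\theta b$. Let $p$ and every $p_\xi$ be uniform, and put $\hat\xi_n=0$. Then $\Theta_\star=\{0\}$.

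The negative has the same sign as the data point with probability $1/2$, so
$$
\bar\ell_{\theta,\xi}=\tfrac12\big[\theta b-\log(1+e^\theta)\big]-\tfrac12\log2 .
$$
All hypotheses of [1, Theorem 4.10] hold, with $H=1/8$, so that theorem predicts variance $8$. But for large $n$ the estimator is the logit of $\hat{\mathbb E}b$. By the delta method, its limiting variance is $4^2\cdot\frac14=4$. This agrees with Theorem 3, since $J=1/16$.

The example also contradicts the factor $1+1/K$ that [1] derives for a sampler equal to the data law. It fits an observation of Olmin et al. [13]: when the sampler equals the model, the averaged R-NCE gradient is a constant multiple of the likelihood gradient.

The inverse Hessian is exact if the negatives are drawn rather than integrated out. Suppose they are generated as $y_j=T_\xi(x,u_j)\sim p_\xi(\cdot\mid x)$, where $u_1,\dots,u_K$ are i.i.d. from a fixed law and independent of $z$. Normalizing flows have this form. Give each observation its own independent copy of $u=(u_1,\dots,u_K)$, and let $\tilde\ell_\gamma(z,u)$ be $\ell_\gamma$ evaluated at these negatives.

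**Proposition 1 (Sampled Negatives).** *Suppose that $\mathcal E_\theta$ is $\mathcal C^2$ in $\theta$, and that $\tilde\ell_\gamma(z,u)$ is measurable in $(z,u)$ and continuous in $\gamma$. Then Theorems 2 and 3 hold with $\tilde\ell$ in place of $\bar\ell$ in the estimator, the assumptions and the score. In this case $J=H$, so $V=H^{-1}$.*

## 5 Conclusion

The optimality, consistency and asymptotic normality of R-NCE with a learned sampler all follow from (4.1) by elementary arguments. The inverse Hessian is the limiting variance for sampled negatives. For integrated negatives it is an upper bound, and the bound can be strict.

## References

[1] S. Singh, S. Tu and V. Sindhwani. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.

[2] M. Gutmann and A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *AISTATS*, 2010.

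[3] R. Jozefowicz, O. Vinyals, M. Schuster, N. Shazeer and Y. Wu. Exploring the limits of language modeling. arXiv:1602.02410, 2016.

[4] D. McFadden. Modeling the choice of residential location. *Transportation Research Record* 673, 1978.

[5] Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018. arXiv:1809.01812.

[6] J. J. Ryu, P. Yeddanapudi, X. Xu and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.

[7] D. Shi, A. Han, X. Li, L. Thompson and J. M. Hernández-Lobato. From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.

[8] B. Poole, S. Ozair, A. van den Oord, A. A. Alemi and G. Tucker. On variational bounds of mutual information. *ICML*, 2019. arXiv:1905.06922.

[9] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research* 16, 2015.

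[10] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 1949.

[11] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[12] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. 4, 1994.

[13] A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024. arXiv:2402.16688.

[14] C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Springer, 1977.

## A Proofs

### A.1 Optimality

**Proof of Lemma 1.** Fix $\xi$, drop it from the notation, and abbreviate $\theta_\star$ to $\star$. For $j\ge1$, the weight $w_\star(y_j)$ has conditional mean one. Hence
$$
\mathbb E_\xi[1/q_\star\mid z]=1+K\,\frac{p_\xi(y_0\mid x)}{p_{\theta_\star}(y_0\mid x)},\tag{A.1}
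$$
and this has mean $K+1$. Since $0\le-\ell_\star\le1/q_\star$, both finiteness claims follow.

Let $\mathbb E^\circ$ denote expectation when $x\sim\mathsf P_X$ and all of $y_0,\dots,y_K$ are i.i.d. from $p_\xi(\cdot\mid x)$. Put $S=\sum_{j=0}^Kw_\star(y_j)$. The law under $\mathbb E_\xi$ has density $w_\star(y_0)=Sq_\star$ with respect to the law under $\mathbb E^\circ$. Therefore
$$
\mathbb E_\xi[q_\theta/q_\star]=\mathbb E^\circ[Sq_\theta]=\frac{\mathbb E^\circ S}{K+1}=1.\tag{A.2}
$$
For the middle equality, note that swapping $y_0$ with $y_k$ preserves both $S$ and $\mathbb E^\circ$, and that the $K+1$ resulting copies of $q_\theta$ sum to one.

Thus $\mathbb E_\xi e^{\Delta}=1$, and so $\mathbb E_\xi\phi(\Delta)=-\mathbb E_\xi\Delta$. This is the equality in (4.1), where both sides may be $+\infty$. The inequality is Jensen's, applied conditionally on $z$. ∎

**Proof of Theorem 1.** By (4.1), $L(\theta,\xi)\le L(\theta_\star,\xi)$, with equality exactly when $q_\theta=q_\star$ almost surely. This holds if $\theta\in\Theta_\star$.

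Conversely, suppose that it holds. All the densities are positive, so $q_\theta=q_\star$ a.e., and the same equation holds with $y_0$ and $y_1$ swapped. Dividing the swapped equation by the original gives
$$
\frac{p_\theta(y_1\mid x)}{p_\theta(y_0\mid x)}=\frac{p(y_1\mid x)}{p(y_0\mid x)}\quad\text{a.e.}
$$
Integrating over $y_1$ gives $p_\theta=p$ a.e. ∎

### A.2 Asymptotic Convergence

#### A.2.1 Consistency

**Proof of Theorem 2.** For a.e. $z$, the map $\gamma\mapsto m_\gamma(z)$ is upper semicontinuous. Indeed, (A.1) gives
$$
1+K\frac{p_\xi(y_0\mid x)}{p_{\theta_\star}(y_0\mid x)}-m_{\theta,\xi}(z)
=\int\Big(\frac1{q_{\theta_\star,\xi}}-\Delta_{\theta,\xi}\Big)\prod_{j=1}^Kp_\xi(y_j\mid x)\,d\mu^K .
$$
The integrand is nonnegative and continuous in $\gamma$, so the right side is lower semicontinuous by Fatou's lemma. The first two terms on the left are continuous.

Fix $\varepsilon>0$ and consider the compact set
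$$C=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_\star)\ge\varepsilon\}\times\Xi.$$
For $\gamma\in C$, Theorem 1 gives $\mathbb E m_\gamma<0$. As a relatively open ball $N\subset\Theta\times\Xi$ about $\gamma$ shrinks, the function $m_N=\sup_{\gamma'\in N}m_{\gamma'}\le F$ decreases to $m_\gamma$. By monotone convergence, some such ball has $\mathbb E m_N<0$.

Cover $C$ by finitely many of these balls. The strong law, which allows a mean of $-\infty$, shows that almost surely, for all large $n$,
$$
\sup_{(\theta,\xi)\in C}\big[L_n(\theta,\xi)-L_n(\theta_\star,\xi)\big]\le\max_N\hat{\mathbb E}\,m_N<0 .
$$
But $L_n(\hat\theta_n,\hat\xi_n)\ge L_n(\theta_\star,\hat\xi_n)$, so eventually $(\hat\theta_n,\hat\xi_n)\notin C$. Let $\varepsilon\downarrow0$ along a sequence. ∎

*Measurability.* The function $m_\gamma(z)$ is jointly measurable by Assumption 1 and Tonelli's theorem. The supremum of a jointly measurable function over a Borel subset of Euclidean space is measurable for the completed data law, by the projection theorem [14, Theorem III.23].

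#### A.2.2 Asymptotic Normality

**Proof of Theorem 3.** Write $\psi_\gamma=\nabla_\theta\bar\ell_\gamma$, and let $\partial\psi_\gamma$ be its Jacobian in $\gamma$.

*Step 1: the mean of the score.* For small $h$, Taylor's theorem gives
$$h^{\mathsf T}s\le m_{\theta_\star+h,\xi_\star}+B\|h\|^2\le F+B\|h\|^2 .$$
Taking $h$ along the positive and negative coordinate axes shows that $s$ is integrable. Hence $\psi_\gamma$ and $\partial\psi_\gamma$ have integrable envelopes on $U$, and we may differentiate under $\mathbb E$.

By Theorem 1, $\mathbb E\psi_{\theta_\star,\xi}=\nabla_\theta L(\theta_\star,\xi)=0$ for all $\xi$ near $\xi_\star$. Differentiating this identity in $\xi$ gives the zero block in
$$
\mathbb Es=0,\qquad \mathbb E\,\partial\psi_{\gamma_\star}=\begin{bmatrix}-H&0\end{bmatrix}.\tag{A.3}
$$

*Step 2: the variance of the score.* Fix a vector $v$. As $t\to0$, we have $m_{\theta_\star+tv,\xi_\star}/t\to v^{\mathsf T}s$ a.e. Fatou's lemma and (4.1) give
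$$
\tfrac12\mathbb E(v^{\mathsf T}s)^2
\le\liminf_{t\to0}\frac{\mathbb E\,\phi(m_{\theta_\star+tv,\xi_\star})}{t^2}
\le\lim_{t\to0}\frac{L(\theta_\star,\xi_\star)-L(\theta_\star+tv,\xi_\star)}{t^2}
=\tfrac12v^{\mathsf T}Hv .
$$
So $J$ is finite and $J\preceq H$.

*Step 3: linearization.* By Theorem 2 and hypotheses 1–2, $\hat\gamma_n=(\hat\theta_n,\hat\xi_n)$ tends to $\gamma_\star$ in probability. When $\hat\gamma_n\in U$, the first-order condition for $\hat\theta_n$ reads
$$
0=\hat{\mathbb E}\psi_{\hat\gamma_n}=\hat{\mathbb E}s+A_n(\hat\gamma_n-\gamma_\star),\qquad
A_n=\int_0^1\hat{\mathbb E}\,\partial\psi_{\gamma_\star+t(\hat\gamma_n-\gamma_\star)}\,dt .
$$
For small $r$, let $\omega_r=\sup_{\|\gamma-\gamma_\star\|\le r}\|\partial\psi_\gamma-\partial\psi_{\gamma_\star}\|\le2B$. With probability tending to one,
$$\|A_n-\hat{\mathbb E}\,\partial\psi_{\gamma_\star}\|\le\hat{\mathbb E}\,\omega_r .$$
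Dominated convergence gives $\mathbb E\omega_r\to0$ as $r\to0$. The law of large numbers and (A.3) therefore give $A_n=[-H\ \ 0]+o_p(1)$. Hence
$$
(H+o_p(1))\sqrt n(\hat\theta_n-\theta_\star)=\sqrt n\,\hat{\mathbb E}s+o_p(1)\sqrt n(\hat\xi_n-\xi_\star).
$$
The last term is $o_p(1)$ by hypothesis 1. By Steps 1–2 and the central limit theorem, $\sqrt n\,\hat{\mathbb E}s\rightsquigarrow\mathcal N(0,J)$. Slutsky's lemma finishes the proof. ∎

This completes the proof of the main result. The remaining material concerns only the two corrections.

### A.3 Sampled Negatives

**Proof of Proposition 1.** Treat $(z,u)$ as the observation. The loss $\tilde\ell_\gamma$ has mean $L(\gamma)$, and $\tilde\ell_{\theta,\xi}-\tilde\ell_{\theta_\star,\xi}$ has the law of $\Delta_{\theta,\xi}$. So (4.1) holds for this loss, with equality. Upper semicontinuity now holds by hypothesis, and the rest of Section A.2 applies unchanged.

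To see that $J=H$, fix $\xi=\xi_\star$ and differentiate in $\theta$ at $\theta_\star$. The matrix
$$
\nabla^2q_\theta/q_\star=\nabla^2\ell_\theta+\nabla\ell_\theta\nabla\ell_\theta^{\mathsf T}
$$
is integrable by Assumption 3 and Step 2, and its mean is $J-H$. The swapped copies of $q_\theta$ sum to one, so their Hessians sum to zero. As in (A.2), it follows that $J-H=\mathbb E^\circ[S\,\nabla^2q_\theta]=0$. ∎

## B Integrability Must Be Uniform in the Sampler

We construct a realizable model satisfying Assumption 1, with $\Theta_\star$ in the interior of $\Theta$ and $\sup_\xi\mathbb E_\xi G<\infty$, whose estimator is inconsistent. Here $G$ is as in Remark 1.

**The Model.** Let $K=1$ and $\Theta=[-1,1]$, with data drawn at $\theta_\star=0$. The context $x\in\{1,2,\dots\}$ has probability $1/a$, where $a=2^x$. Adding a null point at infinity makes the context space compact. Let $\mathsf Y=[0,1]\cup\{2,3\}$, with Lebesgue measure on $[0,1]$ and unit atoms at $2$ and $3$. Let
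$$\Xi=\{0\}\cup\{(1/k,\,u/k):k\in\{1,2,\dots\},\ u\in[0,1]\}\subset\mathbb R^2 .$$
Call $\xi$ *active* at $x$ if $\xi=(1/x,u/x)$ for some $u$. The unnormalized densities are:

| | $y\in[0,1]$ | $y=2$ | $y=3$ |
|---|---|---|---|
| model | $1$ | $a^{-1}e^{-\theta a}$ | $e^{-2a}$ |
| inactive sampler | $a^{-1}$ | $a^{-1}$ | $1$ |
| active sampler | $1+e^a(1-e^a\lvert y-u\rvert)_+$ | $1$ | $1$ |

Then $\Theta_\star=\{0\}$. For each $x$, the active set is open and closed in the compact set $\Xi$, so Assumption 1 holds.

**Integrability for Each Sampler.** Normalizers cancel in $q$, so we may use ratios of table entries as weights. These lie in $[e^{-2a},e^a]$ and take the value $e^{-2a}$ at $y=3$. Thus $G\le\sup_\gamma|\ell_\gamma|\le4a$, and $G\le\log2$ when the negative equals $3$.

An inactive sampler misses $3$ with probability at most $2/a$. Each $\xi$ is active at no more than one context, which has probability $1/a$. Therefore $\mathbb E_\xi G\le\log2+8+4$ for every $\xi$.

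**Inconsistency.** Put $\hat\xi_n=(1/x_n,\,y_n/x_n)$ if the $n$th observation has $y_n\le1$, and $\hat\xi_n=0$ otherwise. For a data point $y$ and a negative $y'$, the loss is concave in $\theta$, with
$$
\partial_\theta\ell=a(1-q)\big(\mathbf 1\{y'=2\}-\mathbf 1\{y=2\}\big).
$$
Suppose that $y_n\le1$. The negative for the $n$th observation then equals $2$ with probability at least $1/4$. In that case, at $\theta=1/2$, its weight divided by that of $y_n$ is $a^{-1}e^{-a/2}(1+e^a)\ge1$, so $1-q\ge1/2$. Writing $a_i=2^{x_i}$, we obtain
$$
n\,\partial_\theta L_n(\tfrac12,\hat\xi_n)\ \ge\ \tfrac18\,a_n\mathbf 1\{y_n\le1\}-\sum_{i=1}^na_i\mathbf 1\{y_i=2\}.
$$
Since $\mathsf P(y=2\mid x)\le1/a$, each summand has mean at most one, and the sum is $O(n)$ almost surely. Since $\mathsf P(y\le1\mid x)\ge1/2$, the i.i.d. variables $a_n\mathbf 1\{y_n\le1\}$ have infinite mean. The second Borel–Cantelli lemma then gives $\limsup_n a_n\mathbf 1\{y_n\le1\}/n=\infty$ almost surely.

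The derivative is therefore positive infinitely often. By concavity, $\hat\theta_n>1/2$ infinitely often, almost surely. ∎
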